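# A Short Proof of Uniform Asymptotic Linearity for Linear Summaries of the Causal Dose Response Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a continuous exposure can be tested by estimating the inner products of the dose response function with a class of test functions. The main theorem of Hudson et al. (2023) asserts that a one-step estimator of these inner products is asymptotically linear, uniformly over the class. We give a short proof, based on the observation that the whole estimator is a single V-statistic of order three. We also show that the theorem is false under its hypotheses as printed. The complexity condition must reach the nuisance estimators themselves, and the rate condition misses one bias term. We identify this term and show that its negligibility is necessary and sufficient. It is negligible under the usual condition on the product of the nuisance rates. We obtain the full conclusion, for the same estimator, for arbitrary bounded Donsker classes and without sample splitting.

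## 1 Introduction

When an exposure is continuous, the causal dose response function cannot be estimated at the parametric rate in a nonparametric model. Its integrals against fixed test functions can. Westling (2022) uses this fact, with indicators as test functions, to test whether the dose response function is flat. Hudson et al. (2023) allow a general class of test functions and also obtain confidence bands. Their procedure rests on their Theorem 1, which asserts uniform asymptotic linearity of a one-step estimator. Their Theorem 2 is the analogue for a targeted minimum loss-based (TML) estimator. We refer throughout to the arXiv version of that paper.

The one-step estimator is not an ordinary sample mean. It contains three inner averages, which marginalize the outcome regression, marginalize the conditional density, and center the test function. The same observations are also used to fit the nuisance functions. Hudson et al. (2023) expand around the estimated influence function, argue that this function is consistent, and then bound an empirical process term and five further remainders. In related problems, Westling et al. (2020) and Doss et al. (2022) control the double averages with the entropy bounds of Nolan and Pollard (1987), which require more than the Donsker property. Westling (2022) uses cross-fitting, which changes the estimator.

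Our argument is closest to that of Bonvini et al. (2022). They write doubly robust estimating equations for a continuous exposure as U-statistics of order two and obtain the influence function by projection. Their parameter is finite-dimensional, and their regression and density ratio are fitted on an independent sample. We also use the projection method of Hoeffding (1948) and the representation of a U-statistic as an average of sample means (Hoeffding, 1963). The use of this representation to bound suprema is well known; see, e.g., Clémençon et al. (2008). Our two lemmas are standard in nature, and we claim no novelty for them. Our bias calculation is a form of the double robustness identity of Kennedy et al. (2017).

In this paper, we absorb all three inner averages into one kernel. A single application of one elementary lemma then replaces the analysis of the separate remainders, and the estimated influence function is never needed. The calculation also reveals that the printed hypotheses do not imply the theorem. We therefore prove it with the hypotheses read as Hudson et al. (2023) explain them in words, namely as a limit on the complexity of the nuisance estimators and a condition on the product of their rates. We also make boundedness explicit.

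Section 2 introduces the estimator and outlines the argument. Section 3 states the results. Section 4 gives two counterexamples to the printed statement, followed by a variant that retains the printed complexity condition. Section 5 concludes, and the proofs are in the Appendix.

## 2 Overview

### 2.1 The Estimand and the One-Step Estimator

We observe independent copies $O_1,\dots,O_n$ of $O=(W,A,Y)\sim P_0$, with empirical distribution $\mathbb P_n$. Here $W$ is a covariate vector, $A\in\mathcal A$ is a bounded exposure, and $Y$ is a bounded outcome. Let $Q_0(w,a)=E_0[Y\mid W=w,A=a]$, and let $g_0(a|w)$ be the conditional density of $A$ given $W$. We assume positivity, $g_0\ge g_{\min}>0$, throughout.

We write $Rf=\int f\,dR$ for a measure $R$, and $\|\cdot\|$ for the $L_2(P_0)$ norm. Let $\mu$ and $\nu$ be the distributions of $W$ and $A$. For a function $f$ of $(w,a)$, $\mu f$ denotes the function $a\mapsto\int f(w,a)\,d\mu(w)$. Thus $\mu g_0$ is the density of $\nu$, and $\theta_0=\mu Q_0$ is the dose response function under the usual causal assumptions. For a function $f$ of $a$, we set $\bar f=f-\nu f$.

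Fix a $\nu$-integrable null function $\theta^*$, which we suppress in the notation, and a class $\mathcal H$ of test functions on $\mathcal A$. The estimand is
$$
\psi_0(h)=\nu\big[(\theta_0-\theta^*)\bar h\big],\qquad h\in\mathcal H .
$$
Let $Q_n$ and $g_n$ be estimators of $Q_0$ and $g_0$, and let $\mu_n$ be the empirical distribution of $W$. Define
$$
Z_0(w,a;h)=\frac{\mu g_0(a)}{g_0(a|w)}\,\bar h(a),\qquad
Z_n(w,a;h)=\frac{\mu_n g_n(a)}{g_n(a|w)}\,\{h(a)-\mathbb P_nh\}.
$$
The one-step estimator is the sum of a plug-in estimator and a correction:
$$
\psi_n^{\mathrm I}(h)=\mathbb P_n\big[(\mu_nQ_n-\theta^*)(h-\mathbb P_nh)\big]+\mathbb P_n\big[Z_n(\cdot;h)(Y-Q_n)\big].\tag{1}
$$
The influence function given by Hudson et al. (2023) is
$$
\begin{aligned}
\phi_0(o;h)={}&Z_0(w,a;h)\{y-Q_0(w,a)\}+\{\bar\theta_0(a)-\bar\theta^*(a)\}\bar h(a)\\
&+\nu\big[Q_0(w,\cdot)\bar h\big]-\nu\big[(2\theta_0-\theta^*)\bar h\big].
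\end{aligned}\tag{2}
$$
We use (2) only as a definition. With
$$
r_n(h)=\psi_n^{\mathrm I}(h)-\psi_0(h)-\mathbb P_n\phi_0(\cdot;h),
$$
the conclusion to be proved is
$$
\sup_{h\in\mathcal H}|r_n(h)|=o_P(n^{-1/2}).\tag{3}
$$

### 2.2 Summary of the Argument

The null function enters (1) only through a sample covariance, so the essential case is $\theta^*=0$. We introduce the kernel
$$
k_{Q,g,h}(o_1,o_2,o_3)=\left[Q(w_2,a_1)+\frac{g(a_1|w_2)}{g(a_1|w_1)}\{y_1-Q(w_1,a_1)\}\right]\{h(a_1)-h(a_3)\}.\tag{4}
$$
Averaging over $o_2$ marginalizes both $Q$ and $g$, and averaging over $o_3$ centers $h$. Hence, exactly,
$$
\psi_n^{\mathrm I}(h)=\mathbb P_n^3\,k_{Q_n,g_n,h}.\tag{5}
$$
To first order, a V-statistic equals the population integral of its kernel plus one centered sample mean for each argument. Under a Donsker condition, these sample means may be computed from the limiting kernel $k_{Q_0,g_0,h}$. They add up to $\mathbb P_n\phi_0(\cdot;h)$. The only remainder is therefore $P_0^3k_{Q_n,g_n,h}-\psi_0(h)$, which can be calculated directly.

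## 3 Asymptotic Linearity

### 3.1 V-Statistics with Estimated Kernels

For $J\subseteq\{1,2,3\}$, let $\Pi_J$ be the product measure with factor $\mathbb P_n$ in the coordinates belonging to $J$ and factor $P_0$ in the others. Set $\Delta_J=\Pi_J-P_0^3$. For example,
$$
\Delta_{123}=\mathbb P_n^3-P_0^3,\qquad \Delta_2=P_0\otimes(\mathbb P_n-P_0)\otimes P_0 .
$$
For kernels, $\|\cdot\|$ denotes the $L_2(P_0^3)$ norm. The first lemma linearizes a V-statistic and, at the same time, replaces its kernel by a nearby one.

**Lemma 1.** *Let $\mathcal K$ be a uniformly bounded $P_0^3$-Donsker class. For every $J$,*
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ n^{1/2}\,E\sup_{\substack{k,k'\in\mathcal K\\ \|k-k'\|\le\delta}}\Big|\Delta_Jk-\sum_{j\in J}\Delta_jk'\Big|=0 .
$$

The kernel (4) evaluates the nuisance functions at $(W_2,A_1)$, whose distribution is $\mu\otimes\nu$. The second lemma carries the Donsker property over to this distribution.

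**Lemma 2.** *Let $R$ and $S$ be probability measures with $cR\le S\le c^{-1}R$ for some $c\in(0,1)$. Then every uniformly bounded $S$-Donsker class is $R$-Donsker.*

### 3.2 Estimation of $\psi_0(h)$

Let $\phi_n$ be obtained from (2) by substituting $Q_n$, $g_n$ and the empirical marginal distributions. Hudson et al. (2023) assert (3) under the following two assumptions.

**Assumption B1.** With probability tending to one, the functions $\phi_0(\cdot;h)$ and $\phi_n(\cdot;h)$, $h\in\mathcal H$, all lie in a fixed $P_0$-Donsker class.

**Assumption B2.** We have $\|Q_n-Q_0\|=o_P(1)$, $\|g_n-g_0\|=o_P(1)$, and
$$
P_0\big|(Q_n-Q_0)(g_n-g_0)\big|=o_P(n^{-1/2}).
$$

Section 4 shows that these are insufficient. We keep B2, and we impose the Donsker condition on the functions from which $\phi_n$ is built.

**Assumption B1′.** A fixed, uniformly bounded $P_0$-Donsker class $\mathcal F$ of functions of $(w,a)$ contains $\mathcal H$, $Q_0$ and $g_0$. For some $c_0\in(0,g_{\min}]$, with probability tending to one, $Q_n,g_n\in\mathcal F$ and $g_n\ge c_0$.

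Hudson et al. (2023) describe B1 as a restriction on the nuisance estimators, and their proof applies Donsker arguments to $\mathcal H$ and to $Q_n$ separately. Example 2 below shows that a restriction on $g_n$ is needed as well. Boundedness conditions like those in B1′ also appear in Westling et al. (2020) and Westling (2022).

The bias term that B2 does not control is the integrated product of the two *marginalized* errors,
$$
M_n(h)=\int_{\mathcal A}\{\mu Q_n(a)-\mu Q_0(a)\}\{\mu g_n(a)-\mu g_0(a)\}\,\bar h(a)\,da .
$$

**Theorem 1.** *Under Assumptions B1′ and B2,*
$$
\sup_{h\in\mathcal H}|r_n(h)+M_n(h)|=o_P(n^{-1/2}).
$$
*Hence (3) holds if and only if $\sup_{h\in\mathcal H}|M_n(h)|=o_P(n^{-1/2})$. In particular, (3) holds whenever*
$$
\|Q_n-Q_0\|\,\|g_n-g_0\|=o_P(n^{-1/2}).\tag{6}
$$

Condition (6) implies the last part of B2. It is the condition on the product of the rates by which Hudson et al. (2023) explain that assumption.

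The TML estimator $\psi_n^{\mathrm{II}}(h)$ is the plug-in term of (1), evaluated at an updated regression $\tilde Q_n$. The update is constructed to satisfy
$$
\sup_{h\in\mathcal H}\big|\mathbb P_n[Z_n(\cdot;h)(Y-\tilde Q_n)]\big|=o_P(n^{-1/2}).\tag{7}
$$
As in the original proof, the assumptions are now applied to the updated regression.

**Theorem 2.** *Suppose that (7) holds and that $(\tilde Q_n,g_n)$ satisfies B1′ and B2. Then the conclusions of Theorem 1 hold for $\psi_n^{\mathrm{II}}$, with $\tilde Q_n$ in place of $Q_n$.*

## 4 Role of the Assumptions

### 4.1 Two Counterexamples

Let $W$ and $A$ be uniform on $[0,1]$ and let $\varepsilon$ be a fair random sign, all independent. Define
$$
u(w)=\mathbf 1(w\le 1/2),\qquad h(a)=2\cdot\mathbf 1(a\le 1/2)-1,\qquad Y=u(W)\varepsilon .
$$
Take $\mathcal H=\{h\}$ and $\theta^*=0$. Then $Q_0=0$, $g_0=1$, $\psi_0(h)=0$ and $\phi_0(o;h)=yh(a)$.

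In both examples, $\phi_n$ is uniformly bounded. Outside the fixed null set $\{u(w)=0,\ y\ne0\}$, it is a function of the vector $(u(w),h(a),y)$, which takes finitely many values. Thus B1 holds.

**Example 1 (B2 misses a bias term).** Let $t_n=n^{-1/8}$, and set
$$
Q_n(w,a)=t_nu(w),\qquad g_n(a|w)=1+t_n\{1-u(w)\}h(a).
$$
Both errors tend to zero uniformly, and their product vanishes identically. Hence B1, B1′ and B2 all hold. However, $\mu Q_n=t_n/2$ and $\mu g_n-1=t_nh/2$, so $M_n(h)=t_n^2/4$. By Theorem 1,
$$
r_n(h)=-\tfrac14n^{-1/4}+o_P(n^{-1/2}),
$$
and (3) fails.

**Example 2 (B1 does not control $g_n$).** Let $Q_n=0$, and set
$$
g_n(a|w)=1+\tfrac12\{1-u(w)\}h(a)\,\mathbf 1\big(w\in\{W_1,\dots,W_n\}\big).
$$
This is a conditional density with values in $[1/2,3/2]$, and it equals $g_0$ almost everywhere. All the errors in B2 and (6) are therefore zero, as is $M_n(h)$.

On the other hand, $\mu_ng_n=1+p_nh/2$, where $p_n=\mathbb P_n(1-u)\to1/2$, and $g_n(A_i|W_i)=1$ whenever $Y_i\neq0$. Since $h^2=1$,
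$$
\psi_n^{\mathrm I}(h)=\mathbb P_n\big[Y(1+p_nh/2)(h-\mathbb P_nh)\big]=\mathbb P_n[Yh]+\tfrac14\mathbb P_nY+o_P(n^{-1/2}).
$$
Thus $n^{1/2}r_n(h)$ converges in distribution to $N(0,1/32)$, and (3) fails again.

### 4.2 Retaining Assumption B1

The examples locate two gaps in the original proof. In Example 1, the remainder denoted there by $R^{\mathrm i}_{2,n}$ is not negligible. In Example 2, $\phi_n$ is not consistent for $\phi_0$. An alternative repair is to keep B1 and to place the consistency and rate conditions directly on $\phi_n$ and $Z_n$. Lemma 1 covers this version too, with no separate complexity or boundedness condition on $g_n$. The result is not used in proving Theorems 1 and 2.

**Proposition 1.** *Suppose that B1 holds, that $g_0$ is bounded, and that $\sup_{h\in\mathcal H}\|\phi_n(\cdot;h)-\phi_0(\cdot;h)\|=o_P(1)$. Suppose also that a uniformly bounded $P_0$-Donsker class contains $\mathcal H$ and, with probability tending to one, $Q_n$. Then, uniformly over $\mathcal H$,*
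$$
r_n(h)=P_0\big[\{Z_0(\cdot;h)-Z_n(\cdot;h)\}(Q_n-Q_0)\big]+o_P(n^{-1/2}).
$$

## 5 Conclusion

Writing the one-step estimator as one V-statistic reduces its analysis to a projection and a bias calculation. Uniformity over the test functions, reuse of the sample, and the three inner averages are all handled by the same application of Lemma 1.

Our hypotheses differ from the printed ones, as Section 4 shows they must. Under B1′ and B2, the added condition on $M_n$ cannot be weakened. We do not claim that B1′ is the weakest possible complexity condition.

## References

Bonvini, M., Kennedy, E. H., Ventura, V., and Wasserman, L. (2022). Sensitivity analysis for marginal structural models. arXiv:2210.04681.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics* **36**, 844–874.

Doss, C. R., Weng, G., Wang, L., Moscovice, I., and Chantarat, T. (2022). A nonparametric doubly robust test for a continuous treatment effect. arXiv:2202.03369.

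Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Hudson, A., Geng, E. H., Odeny, T. A., Bukusi, E. A., Petersen, M. L., and van der Laan, M. J. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736. A later version, not examined here, appeared in *Journal of Causal Inference* (2024), doi:10.1515/jci-2024-0001.

Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B* **79**, 1229–1245.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics* **15**, 780–799.

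van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. *Journal of the American Statistical Association* **117**, 1551–1562.

Westling, T., Gilbert, P., and Carone, M. (2020). Causal isotonic regression. *Journal of the Royal Statistical Society, Series B* **82**, 719–747.

## Appendix

### Proofs of theoretical results

We use two textbook facts about ordinary empirical processes, both from van der Vaart and Wellner (1996). Expectations of suprema are outer expectations where necessary.

**(F1)** (Sections 2.1.2 and 2.3, in particular Corollary 2.3.12.) Let $\mathcal F$ be uniformly bounded, and let $X_1,X_2,\dots$ be independent draws from $R$. Put $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_{L_2(R)}\le\delta\}$. Then $\mathcal F$ is $R$-Donsker if and only if it is totally bounded in $L_2(R)$ and
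$$
\lim_{\delta\downarrow0}\limsup_{m\to\infty}E\sup_{f\in\mathcal F_\delta}\Big|m^{-1/2}\sum_{i=1}^m\{f(X_i)-Rf\}\Big|=0 .
$$
By symmetrization, the same is true with summands $\epsilon_if(X_i)$, where the $\epsilon_i$ are independent fair signs.

**(F2)** (Theorem 2.10.6.) If $\mathcal F_1,\dots,\mathcal F_p$ are uniformly bounded Donsker classes and $L$ is Lipschitz on the product of their ranges, then $\{L(f_1,\dots,f_p):f_j\in\mathcal F_j\}$ is Donsker.

**Proof of Lemma 1.**

Let $m=\lfloor n/3\rfloor$, and define
$$
e_n(\delta)=E\sup_{f\in\mathcal K_{2\delta}}\Big|m^{-1}\sum_{i=1}^m f(O_{3i-2},O_{3i-1},O_{3i})-P_0^3f\Big| .
$$
The triples are independent, so (F1) gives $\lim_{\delta\downarrow0}\limsup_n n^{1/2}e_n(\delta)=0$.

Inside the absolute value, integrate out the arguments of $f$ that are not in $J$, and then average over all $n!$ orderings of the sample. By Jensen's inequality, neither operation increases the expected supremum. The result is $\Delta_Jf$, except that the average runs only over tuples of distinct indices. Tuples with a repeated index make up a fraction at most $3/n$ of all tuples. Therefore, for every $J$,
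$$
E\sup_{f\in\mathcal K_{2\delta}}|\Delta_Jf|\le e_n(\delta)+O(n^{-1}).\tag{8}
$$

Choose a finite $\delta$-net in $\mathcal K$. Given $k,k'$ with $\|k-k'\|\le\delta$, let $l$ be a point of the net within $\delta$ of $k'$. Then
$$
\Delta_Jk-\sum_{j\in J}\Delta_jk'=\Delta_J(k-l)+\sum_{j\in J}\Delta_j(l-k')+\Big(\Delta_J-\sum_{j\in J}\Delta_j\Big)l .
$$
By (8), the first two terms together have expected supremum at most $4e_n(\delta)+O(n^{-1})$. Since the net is finite, it remains to show that the last term is $O(n^{-1})$ in $L_2$ for each fixed $l$.

This is the classical calculation for a fixed kernel. Substituting $\mathbb P_n=P_0+(\mathbb P_n-P_0)$ expresses the last term as a sum of at most four terms $n^{-s}\sum_{i_1,\dots,i_s}l'(O_{i_1},\dots,O_{i_s})$. Here $s\in\{2,3\}$, and $l'$ is bounded and has mean zero in each argument. In the square of such a sum, a product has mean zero if some index occurs only once. Only $O(n^s)$ products remain, so the second moment is $O(n^{-s})$. ∎

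**Proof of Lemma 2.**

Write $S=cR+(1-c)R'$, where $R'$ is a probability measure. Take $X_i\sim R$, $X_i'\sim R'$, $b_i\sim\mathrm{Bernoulli}(c)$ and fair signs $\epsilon_i,\epsilon_i'$, all independent. Then
$$
\sum_{i=1}^m\big\{b_i\epsilon_if(X_i)+(1-b_i)\epsilon_i'f(X_i')\big\}
$$
is a symmetrized sum for a sample from $S$. Its conditional mean given $(X_i,\epsilon_i)_{i\le m}$ is $c\sum_i\epsilon_if(X_i)$. By Jensen's inequality, the expected supremum of the symmetrized sum over any class is thus at most $c^{-1}$ times as large under $R$ as under $S$. The $L_2(R)$ and $L_2(S)$ norms are equivalent, so the claim follows from (F1). ∎

**Proof of Theorem 1.**

By (1) and (2), the terms involving $\theta^*$ contribute exactly $(\mathbb P_n\bar\theta^*)(\mathbb P_n\bar h)$ to $r_n(h)$. This is $o_P(1)O_P(n^{-1/2})$ uniformly over the Donsker class $\mathcal H$, so we may take $\theta^*=0$. Write $k_{n,h}=k_{Q_n,g_n,h}$ and $k_{0,h}=k_{Q_0,g_0,h}$.

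*Linearization.* The distribution of $(W,A)$ has density $g_0/\mu g_0$ with respect to $\mu\otimes\nu$. This density is bounded above and away from zero, so $\mathcal F$ is also $(\mu\otimes\nu)$-Donsker by Lemma 2. For $Q,g\in\mathcal F$ with $g\ge c_0$, and $h\in\mathcal H$, the kernel (4) is a fixed bounded Lipschitz function of
$$
Q(w_1,a_1),\quad Q(w_2,a_1),\quad g(a_1|w_1),\quad g(a_1|w_2),\quad h(a_1),\quad h(a_3),\quad y_1 .
$$
Each of these ranges over a $P_0^3$-Donsker class, so by (F2) the kernels do as well. The same Lipschitz bound, the bounds on the density, and B2 give
$$
\sup_{h\in\mathcal H}\|k_{n,h}-k_{0,h}\|\le C\big(\|Q_n-Q_0\|+\|g_n-g_0\|\big)=o_P(1)
$$
with probability tending to one, for a constant $C$. By (5), Lemma 1 and Markov's inequality, uniformly over $\mathcal H$,
$$
\psi_n^{\mathrm I}(h)=P_0^3k_{n,h}+(\Delta_1+\Delta_2+\Delta_3)k_{0,h}+o_P(n^{-1/2}).\tag{9}
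$$

*Projection.* Because $Y-Q_0(W,A)$ has mean zero given $(W,A)$,
$$
\begin{aligned}
E_0[k_{0,h}\mid O_1=o]&=\theta_0(a)\bar h(a)+Z_0(w,a;h)\{y-Q_0(w,a)\},\\
E_0[k_{0,h}\mid O_2=o]&=\nu\big[Q_0(w,\cdot)\bar h\big],\\
E_0[k_{0,h}\mid O_3=o]&=\psi_0(h)-(\nu\theta_0)\,\bar h(a).
\end{aligned}
$$
Each line has mean $\psi_0(h)$, and by (2) the three lines sum to $\phi_0(o;h)+3\psi_0(h)$. The middle term of (9) is therefore $\mathbb P_n\phi_0(\cdot;h)$.

*Bias.* Using $d\nu=\mu g_0\,da$ and $dP_0(w,a)=g_0\,d\mu\,da$, we find
$$
\begin{aligned}
P_0^3k_{n,h}-\psi_0(h)&=\iint\Big(\mu g_0-\frac{g_0}{g_n}\,\mu g_n\Big)(Q_n-Q_0)\,\bar h\;d\mu\,da\\
&=P_0\Big[\frac{\mu g_n}{g_0\,g_n}\,(g_n-g_0)(Q_n-Q_0)\,\bar h\Big]-M_n(h),
\end{aligned}
$$
where the second line follows by adding and subtracting $\mu g_n$ in the first factor. The first term on that line is $o_P(n^{-1/2})$ uniformly over $\mathcal H$, by the bounds in B1′ and the last part of B2. Together with (9), this proves the expansion and the stated equivalence.

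Finally, the Cauchy–Schwarz and Jensen inequalities give
$$
|M_n(h)|\le g_{\min}^{-1}\,\|\bar h\|_\infty\,\|Q_n-Q_0\|\,\|g_n-g_0\| ,
$$
so (6) implies (3). ∎

**Proof of Theorem 2.**

By (1) and (7), $\psi_n^{\mathrm{II}}$ differs from the one-step estimator built from $(\tilde Q_n,g_n)$ by $o_P(n^{-1/2})$, uniformly over $\mathcal H$. Theorem 1 applies to that estimator. ∎

**Proof of Proposition 1.**

We suppress $h$, and all error terms are uniform over $\mathcal H$. Let
$$
\kappa(o_1,o_2,o_3)=\{Q_n(w_2,a_1)-\theta^*(a_1)\}\{h(a_1)-h(a_3)\}.
$$
Averaging $\kappa$ over two arguments at a time, as in the projection step above but with $\mathbb P_n$ in place of $P_0$, gives three functions whose sum is $\phi_n-Z_n(Y-Q_n)+3\Pi_{123}\kappa$. Integrating this identity against $\mathbb P_n$ and against $P_0$ yields
$$
\psi_n^{\mathrm I}=\Pi_{123}\kappa+\mathbb P_n\phi_n,\qquad
P_0\phi_n=P_0[Z_n(Q_0-Q_n)]+(\Pi_{12}+\Pi_{13}+\Pi_{23}-3\Pi_{123})\kappa .
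$$
Since $P_0\phi_0=0$ and $P_0^3\kappa-\psi_0=P_0[Z_0(Q_n-Q_0)]$, it follows that
$$
r_n=P_0[(Z_0-Z_n)(Q_n-Q_0)]+(\mathbb P_n-P_0)(\phi_n-\phi_0)+(\Delta_{12}+\Delta_{13}+\Delta_{23}-2\Delta_{123})\kappa .
$$
The second term is $o_P(n^{-1/2})$, by consistency of $\phi_n$ and asymptotic equicontinuity over the class in B1. In the third term, $\theta^*$ contributes $-(\mathbb P_n\bar\theta^*)(\mathbb P_n\bar h)=o_P(n^{-1/2})$. By Lemma 2 and (F2), the rest of $\kappa$ lies in a uniformly bounded $P_0^3$-Donsker class with probability tending to one. Lemma 1 then replaces each $\Delta_J$ by $\sum_{j\in J}\Delta_j$ with error $o_P(n^{-1/2})$, and these sums cancel. ∎
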